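\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\BCal}{\mathcal{B}}
\newcommand{\WCal}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Polar}{Polar}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\bf\LARGE When Row Normalization Helps Muon:\\[4pt] Tight Complexity in Every Norm}

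\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
NorMuon normalizes the rows of Muon's orthogonalized update. It trains language models better than Muon, yet \citet{ZL} proved that on $m\times n$ matrices its worst-case complexity in operator-norm geometry is $m$ times larger. They asked whether row normalization can bring a provable gain, possibly through approximate polar computation. We answer this question by determining the deterministic nonconvex complexity of both methods, up to constants, in \textit{every} norm. For $m\geq n$ and exact polar computation, the largest speedup over Muon is $\Theta(\sqrt{m/n})$, and it is attained in row-norm geometry. If the polar routine amplifies small singular values by a factor $K$, the speedup in that geometry becomes $\Theta(\max\{\sqrt{m/n},m/K\})$. Without its stabilization constant, exact NorMuon does not beat plain row normalization in any norm. With it, NorMuon beats both of its ingredients by polynomial factors in a river-valley geometry. Finally, Gaussian gradient noise acts as a stabilizer: noise of relative size $\theta$ lowers the operator-norm penalty from $m$ to $O(m/(n\theta^2))$.
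\end{abstract}

\section{Introduction}
Matrix-aware optimizers are now widely used in large language model (LLM) pretraining. Muon~\citep{Jordan} moves a weight matrix along the polar factor of its momentum, and is usually explained as steepest descent in the operator norm~\citep{BN,Scion}. NorMuon~\citep{Li} divides each row of this update by a running estimate of its length, and reaches lower losses. The operator norm cannot account for the improvement: \citet{ZL} showed that in this geometry NorMuon needs $\Theta(m\Delta L\epsilon^{-2})$ iterations, against $O(\Delta L\epsilon^{-2})$ for Muon. They called this the row normalization puzzle and asked which structure makes normalization beneficial.

\citet{ZL} compare the situation with the simplex method, which is fast in practice and exponentially slow in the worst case~\citep{KM}. That case was explained by showing that the hard instances do not survive random perturbation~\citep{ST}. For NorMuon, such a result would settle half of the puzzle, namely why normalization does little harm. The other half requires problem classes on which NorMuon is faster than Muon, however Muon is tuned. One would also like it to be faster than row normalization alone, since otherwise the polar factor serves no purpose.

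We address both halves. Instead of proposing one more geometry, we solve the worst-case problem for all norms at once, including norms that encode unequal neurons or an arbitrary fixed Hessian. The complexity is a product of two explicit quantities. One measures the curvature that an update can meet, and normalization can only increase it. The other measures how hard the flat directions are to follow, and normalization decreases it exactly when those directions are spread over many neurons. Table~\ref{tab:main} lists some consequences.

\begin{table}[!t]
\centering
\caption{Iteration complexity in units of $\Delta L\epsilon^{-2}$, for $m\geq n$. Here $\alpha$ is the stabilization constant. Starred entries were known; see \citet{ZL}. In the last row, row normalization without the polar step needs $\Omega(n^2)$.}\label{tab:main}
\begin{tabular}{lccc}
\toprule
Geometry & Muon & NorMuon, $\alpha=0$ & NorMuon, $\alpha=m^{-1/2}$\\
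\midrule
Operator norm & $\Theta(1)^*$ & $\Theta(m)^*$ & $\Theta(m/n)$\\
Row norm & $\Theta(m)$ & $\Theta(\sqrt{mn})$ & $\Theta(\sqrt{mn})$\\
Row norm, polar gain $K$ & $\Theta(m)$ & $\Theta(\min\{K,\sqrt{mn}\})$ & --\\
River valley & $\Omega(m)$ & $\Omega(n\sqrt{mn})$ & $O(\sqrt{mn})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} We determine when, and by how much, row normalization improves the worst-case guarantee of Muon.
\begin{enumerate}
\item We prove matching lower and upper bounds for Muon and NorMuon in every norm (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bounds allow any fixed momentum parameters and any deterministic adaptive step sizes. They yield a criterion for a gain, the largest possible gain, and a geometry in which NorMuon beats both of its ingredients.
\item We find the tight dependence on the accuracy of the polar routine in row-norm geometry (Theorem~\ref{thm:approx}). With a fixed number of Newton--Schulz steps, NorMuon is dimension-free and Muon is $\Theta(m)$ times slower.
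\item We give a smoothed analysis (Theorem~\ref{thm:noise}). Under Gaussian noise, NorMuon with no stabilizer and no momentum obtains the guarantee of the stabilized method, plus a variance term. At a fixed aspect ratio and relative noise level, its operator-norm complexity is dimension-free.
\end{enumerate}

\paragraph{Related works.} The closest work is \citet{ZL}. Up to constants, their lower bound is the case of Theorem~\ref{thm:lower} with the operator norm and no stabilizer. We borrow two of their ideas: keeping the gradient constant along the iterates, and the fact that each row of a matrix is nonnegatively aligned with the same row of its polar factor. \citet{Braun} compare row and spectral normalization in a model of binary classification, and give regimes in which the combination generalizes better than either part. Their results concern the limiting classifier, whereas ours concern iteration counts. \citet{Aurora} attribute the benefit to the prevention of neuron death, and both they and \citet{Sparrow} combine spectral and row constraints. We know of no earlier separation in iteration complexity that favors NorMuon over Muon. Appendix~\ref{app:related} discusses other work.

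\section{Preliminaries and Technical Background}
We recall the algorithms, state our assumptions, and define the quantity that governs the complexity.

\subsection{Muon and NorMuon}
We minimize a differentiable function $F:\br^{m\times n}\to\br$ with $F(X_0)-\inf F\leq\Delta$. Throughout, $m\geq5$, $n\geq2$, $d=\min\{m,n\}$ and $a_\star=\sqrt{d/m}$. We write $[Y]_i$ or $y_i$ for the $i^{\rm th}$ row of $Y$, viewed as a vector in $\br^n$, and $Y_I$ for the submatrix with rows in $I$. The \emph{row norm} is $\|Y\|_{2,\infty}=\max_i\|y_i\|_2$, and its dual is $\|Y\|_{2,1}=\sum_i\|y_i\|_2$. The symbol $\vee$ denotes the entrywise maximum, and $0/0=0$.

The matrix $O=\Polar(M)$ is obtained by replacing every nonzero singular value of $M$ by $1$. Thus $M=OP$ with $P=(M^\top M)^{1/2}$.

\begin{algorithm}[!t]
\caption{NorMuon}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $X_0$, $\beta_1,\beta_2\in[0,1)$, $a\in[0,1]$, $M_0=0$ and $w_0=0\in\br^m$.
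\For{$t=0,\ldots,T-1$}
\State $M_{t+1}\gets\beta_1M_t+(1-\beta_1)G_t$, where $G_t$ is the exact or stochastic gradient at $X_t$.
\State $O_{t+1}\gets\Polar(M_{t+1})$.
\State $w_{t+1,i}\gets\big(\beta_2w_{t,i}^2+(1-\beta_2)\|[O_{t+1}]_i\|_2^2\big)^{1/2}$ for all $i$.
\State $[D_{t+1}]_i\gets[O_{t+1}]_i/(w_{t+1,i}+a)$ for all $i$.
\State $X_{t+1}\gets X_t-\eta_tD_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is NorMuon as stated by \citet{ZL}, with their second moment $v$ and stabilization constant $\alpha$ rescaled to $w=\sqrt{nv}$ and $a=\alpha\sqrt n$. We absorb their final Frobenius rescaling into $\eta_t$. A constant step size here is therefore an explicit adaptive one there. In Theorem~\ref{thm:noise} the rescaling factor is almost surely constant, so the two conventions agree.

\emph{Muon} is Algorithm~\ref{alg} with $D_{t+1}=O_{t+1}$. \emph{RowGD} is Algorithm~\ref{alg} with $O_{t+1}=M_{t+1}$. A \emph{step-size rule} is a deterministic map from $\{(X_s,F(X_s),\nabla F(X_s))\}_{s\leq t}$ to $\eta_t\geq0$.

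\subsection{Assumptions and basic properties}
Let $\|\cdot\|$ be an arbitrary norm on $\br^{m\times n}$, with dual $\|\cdot\|_\star$. We seek a point with $\|\nabla F(X)\|_\star\leq\epsilon$, and always assume $0<\epsilon\leq\frac16\sqrt{\Delta L}$.

\begin{assumption}\label{as:smooth}
We have $\|\nabla F(Y)-\nabla F(X)\|_\star\leq L\|Y-X\|$ for all $X,Y$.
\end{assumption}

Integrating along a segment gives
\begin{equation}\label{eq:descent}
F(X-\eta D)\leq F(X)-\eta\ip{\nabla F(X)}{D}+\tfrac{L\eta^2}{2}\|D\|^2.
\end{equation}
Directions of large norm may be sharp, and directions of small norm must be flat. For $a\in[0,1]$, define
\begin{gather*}
\BCal_a=\{B:\|B\|_{2,\infty}\leq1,\ a\|B\|_\op\leq1\},\qquad
\WCal=\{w\in[0,1]^m:\|w\|_2^2\leq d\},\\
|Y|_a=\max_{w\in\WCal}\|\diag(w\vee a)^{1/2}Y\|_\op .
\end{gather*}
The set $\WCal$ contains the vector of row lengths of every polar factor, and hence every $w_t$. The \emph{sharpness}, the \emph{reach} and the \emph{overhead} of the norm are
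\begin{equation}\label{eq:gamma}
S_a=\max_{B\in\BCal_a}\|B\|,\qquad R_a=\max_{\|Y\|\leq1}|Y|_a,\qquad\Gamma_a=S_a^2R_a^2.
\end{equation}
Note that $\BCal_1$ is the operator-norm ball and $|Y|_1=\|Y\|_\op$. Taking $w$ to be a basis vector or $a_\star\one$ gives
\begin{equation}\label{eq:basic}
\|Y\|_{2,\infty}\leq|Y|_a,\qquad(a\vee a_\star)\|Y\|_\op^2\leq|Y|_a^2\leq\|Y\|_\op^2.
\end{equation}
Testing Eq.~\eqref{eq:gamma} on $e_1e_1^\top$ shows that $\Gamma_a\geq1$.

Gradients and polar factors are exact unless one of the next two assumptions is invoked.

\begin{assumption}\label{as:polar}
The polar step keeps the singular vectors of $M/\|M\|_F$ and replaces each nonzero singular value $s$ by $\varphi(s)$. For some gain $K\geq1$, we have $\frac12\min\{1,Ks\}\leq\varphi(s)\leq2\min\{1,Ks\}$ on $(0,1]$.
\end{assumption}

For example, $k$ steps of the Newton--Schulz map $p(s)=(3s-s^3)/2$ have gain $K=(3/2)^k$. To see this, let $f_K(s)=Ks/\sqrt{1+(K^2-1)s^2}$. On $[0,1]$ these functions are increasing, $f_K\circ f_{K'}=f_{KK'}$, $f_K(s)\geq\min\{1,Ks\}/\sqrt2$, and $f_{3/2}(s)\leq p(s)\leq\min\{1,3s/2\}$.

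\begin{assumption}\label{as:noise}
Given the past and the query point $X$, the rows of the stochastic gradient $G(X,\xi)$ are independent, and row $i$ has law $\mathcal N([\nabla F(X)]_i,s_i(X)^2I_n)$ with $s_i(X)>0$. There are $\sigma\geq0$ and $\theta\in[0,1]$ such that $\mu(X)=(\EE\|G(X,\xi)\|_\nuc^2)^{1/2}$ satisfies
\[
\mu(X)\leq\sigma+2\|\nabla F(X)\|_\nuc,\qquad\min_is_i(X)\geq\tfrac{\theta\mu(X)}{n\sqrt m}.
\]
\end{assumption}

The first inequality holds if the noise has second moment at most $\sigma^2$ in the nuclear norm. The second is vacuous for $\theta=0$. As an example, add independent Gaussian entries of standard deviation $\vartheta\|\nabla F(X)\|_\nuc/(n\sqrt m)$ to a nonzero gradient, where $0<\vartheta\leq1$. This perturbation has relative nuclear size at most $\vartheta$, and the inequalities hold with $\sigma=0$ and $\theta=\vartheta/2$.

\section{Main Results}
We treat exact computation first, then approximate polar computation, and then noise. Full proofs are in Appendix~\ref{app:proofs}.

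\subsection{Deterministic setting}
\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every norm, $a\in[0,1]$, $\beta_1,\beta_2\in[0,1)$ and step-size rule, there is $F$ satisfying Assumption~\ref{as:smooth} and $F(X_0)-\inf F\leq\Delta$ on which Algorithm~\ref{alg} has
\[
\|\nabla F(X_t)\|_\star>\epsilon\quad\text{for all }0\leq t\leq c(1-\beta_2)\tfrac{\Gamma_a\Delta L}{\epsilon^2}.
\]
The factor $1-\beta_2$ can be dropped if $a=0$. The statement holds for Muon with $\Gamma_1$ in place of $(1-\beta_2)\Gamma_a$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:smooth}, Algorithm~\ref{alg} with $\beta_1=0$ and $\eta_t\equiv\frac{(1-\beta_2)\epsilon}{2LS_a^2R_a}$ has $\|\nabla F(X_t)\|_\star\leq\epsilon$ for some
\[
t\leq\tfrac{8}{1-\beta_2}\cdot\tfrac{\Gamma_a\Delta L}{\epsilon^2}.
\]
The statement holds for Muon upon setting $a=1$ and $\beta_2=0$.
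\end{theorem}

For fixed $\beta_2$, the complexity of tuned NorMuon is therefore $\Theta(\Gamma_a\Delta L\epsilon^{-2})$, and that of tuned Muon is $\Theta(\Gamma_1\Delta L\epsilon^{-2})$. The constants depend on neither the norm nor the dimensions. To compare the two methods, let
\[
\omega=\frac{R_0^2}{R_1^2},\qquad\delta=\frac{\max\{\|Y_I\|_\op^2:\|Y\|\leq1,\ |I|\leq d\}}{\max\{\|Y\|_\op^2:\|Y\|\leq1\}}.
\]
The number $\delta$ is small when no $d$ neurons carry much of the flattest directions.

\begin{corollary}\label{cor:gain}
For every norm and $a\in[0,1]$, we have $\delta\leq\omega\leq3\sqrt\delta$ and
\begin{equation}\label{eq:criterion}
\tfrac12(a+\omega)\frac{S_a^2}{S_1^2}\leq\frac{\Gamma_a}{\Gamma_1}\leq(a+\omega)\frac{S_a^2}{S_1^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:range}
\max\{a,\sqrt{d/m}\}\leq\frac{\Gamma_a}{\Gamma_1}\leq\min\{m,a^{-2}\}.
\end{equation}
The operator norm attains the upper end of Eq.~\eqref{eq:range}. The row norm attains the lower end within a factor of $2$, and has $\Gamma_1=m$ and $\Gamma_0=\sqrt{md}$.
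\end{corollary}

Eq.~\eqref{eq:criterion} identifies the structure that a gain requires. The flat directions must be spread over many more than $d$ neurons, so that $\omega$ is small. The curvature must also respond mainly to the largest row of an update, so that relaxing the spectral constraint from $\BCal_1$ to $\BCal_a$ costs little. Eq.~\eqref{eq:range} shows that the operator norm is the worst of all norms for row normalization, and that the best possible speedup is $\Theta(\sqrt{m/d})$.

The row norm does not explain why one should orthogonalize at all, because RowGD is dimension-free there~\citep{RMNP}. Without a stabilizer, no other norm explains it either.

\begin{corollary}\label{cor:nogo}
For every norm, $\Gamma_0\geq\sqrt{md}$, and tuned RowGD needs only $O(\Gamma_0\Delta L\epsilon^{-2})$ iterations. Furthermore, $\Gamma_{a_\star}\leq2\Gamma_0$ and $\Gamma_{a_\star}\leq\frac md\Gamma_1$.
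\end{corollary}

Thus exact unstabilized NorMuon is polynomially slower than steepest descent in whichever norm one chooses. The stabilizer $a_\star$, that is, $\alpha=\max\{m,n\}^{-1/2}$, never costs more than a constant and caps the loss against Muon at $m/d$. It also lets the combination beat both ingredients.

We show this in a geometry suggested by the river-valley picture of \citet{Wen}. For a layer loss $F(X)=\EE\,\ell(\phi(Xx))$ with an entrywise activation $\phi$,
\[
\nabla^2F[D,D]=\EE\Big[\nabla^2\ell[\phi'\odot Dx,\phi'\odot Dx]+\textstyle\sum_i\partial_i\ell\,\phi_i''\,(Dx)_i^2\Big].
\]
If $\|x\|_2$, $\phi'$, $\phi''$, $\|\nabla^2\ell\|_\op$ and $\|\nabla\ell\|_1$ are bounded, the first term is controlled by $\|D\|_\op^2$ and the second by $\|D\|_{2,\infty}^2$. We therefore model the valley walls by the joint ball $\BCal_{a_\star}$, and add one generic flat direction as the river.

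\begin{theorem}\label{thm:river}
Let $m\geq n\geq256$, let $Z\in\br^{m\times n}$ have independent standard Gaussian entries, and let $\|\cdot\|$ have unit ball $\operatorname{conv}(\BCal_{a_\star}\cup\{Z,-Z\})$. With probability at least $1-3e^{-n}$,
\[
\Gamma_{a_\star}=O(\sqrt{mn}),\qquad\Gamma_1=\Omega(m),\qquad\Gamma_0=\Omega(n\sqrt{mn}),
\]
and RowGD needs $\Omega(n^2\Delta L\epsilon^{-2})$ iterations in the worst case, for all $\beta_1,\beta_2,a$ and every step-size rule.
\end{theorem}

Stabilized NorMuon is thus faster than both Muon and RowGD whenever $n\ll m\ll n^3$. At $m=n^2$, it gains a factor $\Omega(\sqrt n)$ over each.

\subsection{Approximate polar computation}
The ceiling $\sqrt{m/d}$ is a property of exact polar factors. An approximate routine can exceed it.

\begin{theorem}\label{thm:approx}
Let $\|\cdot\|$ be the row norm, let Assumption~\ref{as:polar} hold, and put $\Lambda=\min\{K,\sqrt{md}\}$. Over functions satisfying Assumption~\ref{as:smooth}, the worst-case iteration complexity is
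\[
\Theta\big(\tfrac{\Lambda\Delta L}{\epsilon^2}\big)\text{ for NorMuon with }a=0,\qquad\Theta\big(\tfrac{m\Delta L}{\epsilon^2}\big)\text{ for Muon}.
\]
The upper bounds use $\beta_1=\beta_2=0$ and a constant step size. The lower bounds hold for all $\beta_1,\beta_2$ and every step-size rule. All constants are universal.
\end{theorem}

The speedup is $\Theta(\max\{\sqrt{m/d},m/K\})$. For a fixed number of Newton--Schulz steps, it is linear in $m$ at every aspect ratio. NorMuon then has the rate $O(\Delta L\epsilon^{-2})$ of RowGD. No first-order method has a better dimension-free rate, by the Euclidean lower bound of \citet{Carmon} applied to functions of a single row.

\subsection{Stochastic setting}
Implementations use a negligible stabilizer. The next result shows that gradient noise supplies one.

\begin{theorem}\label{thm:noise}
Let $m>n$, let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold for an arbitrary norm, and put $b=\theta a_\star$. Run Algorithm~\ref{alg} with $a=\beta_1=\beta_2=0$. There are a constant step size and a horizon
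\[
T=O\Big(\tfrac{\Gamma_b\Delta L}{\epsilon^2}\Big(1+\tfrac{R_0^2\sigma^2}{\epsilon^2}\Big)\Big)
\]
such that $\EE\|\nabla F(\widetilde X)\|_\star\leq\epsilon$, where $\widetilde X$ is drawn uniformly from $X_0,\ldots,X_{T-1}$.
\end{theorem}

Since $\theta\BCal_b\subseteq\BCal_{a_\star}$ and $R_b\leq R_{a_\star}$, we have $\Gamma_b\leq\theta^{-2}\Gamma_{a_\star}$ in every norm. In the operator norm, the theorem reads
\[
T=O\Big(\min\Big\{m,\tfrac{m}{n\theta^2}\Big\}\Big(\tfrac{\Delta L}{\epsilon^2}+\tfrac{\Delta L\sigma^2}{\epsilon^4}\Big)\Big).
\]
For general noise of bounded variance, \citet{ZL} obtain $O(m\Delta L\epsilon^{-2}+m^2\Delta L\sigma^2\epsilon^{-4})$. Under our more specific noise model with constant $\theta>0$, both $m$ and $m^2$ are replaced by the aspect ratio.

\subsection{Proof sketches}
\paragraph{Lower bound.} Let $U$ be a dual certificate for the sharpness $S_a$, and let $Y$ attain the reach $R_a$. We need one gradient $G$ whose update $D$ makes $\ip UD\,|\ip GY|/\ip GD$ of order $S_aR_a$. We design the polar factor first and choose $G$ afterwards. One group of rows points along the sharp direction. A second group carries the flat direction in a single input direction $e$, and is padded orthogonally to $e$ until its row lengths match the worst $w\in\WCal$. A third group completes the matrix to a partial isometry. We then place almost all of the gradient on $e$. The padding keeps its full weight in the polar factor but contributes nothing to descent.

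\paragraph{Upper bound.} The analysis of \citet{ZL} bounds every row divisor by the largest one. We instead use the budget $\sum_iw_i^2\leq d$, through a Cauchy--Schwarz inequality in the inner product given by $P=(G^\top G)^{1/2}$.

Under noise, $P$ depends on the row being analyzed. We work in the eigenbasis of the Gram matrix of the other rows. In this basis, polar computation and normalization multiply the coordinates of the row by positive numbers that do not depend on their signs. Averaging over the signs gives descent in expectation at every noise level. Noise also keeps the rows of the polar factor from being short, which is the effect of a stabilizer.

\section{Comparison with Experiments}
We ran no experiments, but the results can be compared qualitatively with those of \citet{ZL}. Their synthetic objective is an isotropic quadratic. In the Frobenius norm, $R_a=1$, $S_1^2=d$ and $S_0^2=m$, so the overhead ratio is $m/d$. They observe a slowdown that vanishes at $m=n$ and grows with $m$. In LLM pretraining, they find a gain on the rectangular MLP matrices and almost none on the square attention matrices. Eq.~\eqref{eq:range} likewise rules out more than a constant gain for square matrices with exact polar factors. Their test-loss gap is $0.026$, $0.015$ and $0.012$ for $3$, $5$ and $7$ polar iterations. The speedup in Theorem~\ref{thm:approx} also decreases with accuracy and then levels off.

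These agreements do not show that any particular norm describes LLM training. Our constants are also too loose to predict the size of the gain at aspect ratio four.

\section{Conclusion}
We determined the deterministic complexity of Muon and NorMuon in every norm. Row normalization helps when the flat directions are spread across neurons and the curvature is governed by individual neurons. The largest gain is $\Theta(\sqrt{m/d})$ with exact polar factors, and approximate polar factors can give more. The factor $m$ in operator-norm geometry drops to the aspect ratio under stabilization or Gaussian perturbation. Our lower bounds use exact gradients and deterministic step sizes, and our stochastic bound requires isotropic noise within each row and no momentum. Removing these restrictions, and estimating $S_a$ and $R_a$ for trained networks, remain open.

\newpage\appendix
\section{Further Related Works}\label{app:related}
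\paragraph{Row-wise geometry.} Row normalization without orthogonalization has been analyzed through convergence rates~\citep{RMNP}, width scaling~\citep{Xu} and generalization~\citep{Kim}. \citet{Lau} derive row-wise, spectral and hybrid updates from layer symmetries. Our $\Omega(m)$ bound for Muon in the row norm is the matrix analogue of lower bounds for SGD under coordinate-wise smoothness~\citep{Jiang,Tao}. Interpolating a prescribed sequence of gradients to obtain a hard instance goes back at least to \citet{CGT}.

\paragraph{Inexact polar factors and noise.} \citet{DGA} observe that less accurate orthogonalization can make NorMuon's row scaling more variable. \citet{Shulgin} show that finitely many Newton--Schulz steps can beat the exact polar factor on quadratics. \citet{Xie} and \citet{Chen} study the expected Muon update under noise. Lemma~\ref{lem:align} is in the spirit of the analysis of sign descent under symmetric unimodal noise by \citet{Sign}, where the coordinates are not coupled by a polar factor.

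\section{Missing Proofs}\label{app:proofs}
If $G=OP$ with $P\succeq0$, then $g_i=Po_i$. Hence $\ip{g_i}{o_i}=o_i^\top Po_i\geq0$ for every row. We use this fact throughout.

\subsection{Proof of Theorem~\ref{thm:lower}}
The first lemma reduces the problem to finding one bad gradient. It applies to NorMuon, Muon and RowGD, with exact or approximate polar factors.

\begin{lemma}\label{lem:oracle}
Let $G\neq0$, $\|U\|_\star\leq1$ and $\rho>0$. Let $D_1,D_2,\ldots$ be the directions produced when every gradient equals $2\epsilon G/\|G\|_\star$. Suppose that
\[
0\leq\rho\ip{G}{D_t}\leq\|G\|_\star\ip{U}{D_t}\quad\text{for all }t.
\]
Then, for every step-size rule, there is $F$ satisfying Assumption~\ref{as:smooth} and $F(X_0)-\inf F\leq\Delta$ such that $\|\nabla F(X_t)\|_\star=2\epsilon$ for all $t\leq T_0=\lfloor\rho^2\Delta L/(16\epsilon^2)\rfloor$.
\end{lemma}
\begin{proof}
We may assume $\rho\geq1$, since otherwise we can replace $(U,\rho)$ by $(G/\|G\|_\star,1)$. Scale $G$ so that $\|G\|_\star=2\epsilon$ and let $\lambda=2\epsilon/\rho$. Then $0\leq\ip G{D_t}\leq\lambda\ip U{D_t}$. For $\tau\geq0$, put
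\[
H(\tau)=\int_0^\tau\min\{\lambda,\tfrac L2z,\tfrac L2(\tau-z)\}\,dz\geq\lambda\tau-\tfrac{2\lambda^2}{L}.
\]
Set $f_0=0$. For $t<T_0$, let $\eta_t$ be the output of the rule on $\{(X_s,f_s,G)\}_{s\leq t}$, and set
\[
X_{t+1}=X_t-\eta_tD_{t+1},\qquad f_{t+1}=f_t-\eta_t\ip G{D_{t+1}}+H(\eta_t\ip U{D_{t+1}}).
\]
Then $f_{t+1}\geq f_t-2\lambda^2/L$, so $f_t\geq-\Delta/2$ for $t\leq T_0$. The numbers $z_t=\ip U{X_0-X_t}$ are nondecreasing. Define
\[
h(z)=\int_0^z\min\{\lambda,\tfrac L2\min_{t\leq T_0}|y-z_t|\}\,dy,\qquad f(X)=\ip G{X-X_0}+h(\ip U{X_0-X}).
\]
We have $h(z_{t+1})-h(z_t)=H(z_{t+1}-z_t)$ and $h'(z_t)=0$. Hence $f(X_t)=f_t$ and $\nabla f(X_t)=G$. Moreover, $\|\nabla f\|_\star\leq2\epsilon+\lambda\leq4\epsilon$ everywhere, and $\nabla f$ is $(L/2)$-Lipschitz.

Let $\chi(0)=0$, where $\chi'$ equals $1$ on $[-\Delta/2,\infty)$, equals $0$ on $(-\infty,-3\Delta/2]$, and is linear in between. Put $F=\chi\circ f$. Then $F(X_0)=0$ and $F\geq-\Delta$. The Lipschitz constant of $\nabla F$ is at most $L/2+16\epsilon^2/\Delta\leq L$. Finally, $F(X_t)=f_t$ and $\nabla F(X_t)=G$ for $t\leq T_0$. By induction, the run on $F$ reproduces $X_0,\ldots,X_{T_0}$.
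\end{proof}

The second lemma constructs the gradient. It does not involve the norm.

\begin{lemma}\label{lem:hard}
Let $a\in[0,1]$, $B\in\BCal_a$, $\ip UB=1$ and $|Y|_a=1$. There is $G\neq0$ such that $O=\Polar(G)$ and the matrix $D^\circ$ with rows $o_i/(\|o_i\|_2\vee a)$ satisfy
\[
\ip{u_i}{o_i}\geq0\ \text{ for all }i,\qquad\ip U{D^\circ}\,|\ip GY|\geq2^{-15}\ip G{D^\circ}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: separating the input directions.} Let $w\in\WCal$ attain $|Y|_a$, and put $\bar w=w\vee a$. Let $v$ be a unit top eigenvector of $Y^\top\diag(\bar w)Y$, whose eigenvalue is $1$. Take a unit vector $v'\perp v$ and let $v_\pm=(v\pm v')/\sqrt2$. The matrices $Bv_+v_+^\top$ and $B(I-v_+v_+^\top)$ lie in $\BCal_a$ and sum to $B$. They annihilate $v_-$ and $v_+$, respectively. Hence there are $B'\in\BCal_a$ and $e\in\{v_+,v_-\}$ with $B'e=0$ and $\ip U{B'}\geq\frac12$.

Changing the signs of some rows of $B'$, we may assume $p_i:=\ip{u_i}{b_i'}\geq0$ for all $i$. Put $x=Ye$ and $r_i=\bar w_ix_i^2$. Write $p(J)=\sum_{j\in J}p_j$ and $r(I)=\sum_{i\in I}r_i$. The totals satisfy $p\geq\frac12$ and $\frac12\leq r\leq1$.

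\emph{Step 2: separating the rows.} Suppose first that $\sum_ip_ir_i\geq pr/2$. By Cauchy--Schwarz, $\sum_ip_ir_i\leq\sqrt{pr}\max_i\sqrt{p_ir_i}$, so some $i$ has $p_ir_i\geq pr/4\geq\frac1{16}$. Since $p_i\leq\|u_i\|_2$ and $r_i\leq\sqrt{r_i}\leq\|y_i\|_2$, we get $\|u_i\|_2\|y_i\|_2\geq\frac1{16}$. Choose the sign for which $u_i$ and $\pm y_i$ form an angle of at most $\pi/2$, and let $g$ be their unit bisector. Then $G=e_ig^\top$ has $O=D^\circ=G$, $\ip G{D^\circ}=1$ and $\ip U{D^\circ}|\ip GY|\geq\frac1{32}$, as required.

Now suppose that $\sum_ip_ir_i<pr/2$. Let $k=\lfloor(m-1)/4\rfloor\geq m/8$. For a uniformly random pair of disjoint sets $I,J$ of size $k$,
\[
\EE[p(J)r(I)]=\tfrac{k^2}{m(m-1)}\Big(pr-\sum_ip_ir_i\Big)\geq2^{-9}.
\]
Fix a pair with $p(J)r(I)\geq2^{-9}$.

\emph{Step 3: the rows in $I\cup J$.} Fix an orthonormal basis of $e^\perp$. Process $i\in I$ in turn, and let $z_i$ be $w_i$ times the basis vector of smallest current load. The load of a basis vector is the sum of $w_j^2$ over the indices already assigned to it. No load exceeds $d/(n-1)+1\leq3$, so $\|\sum_{i\in I}z_iz_i^\top\|_\op\leq3$. Let $a'=a\vee m^{-1/2}$, so that $a'\|B'\|_\op\leq1$. Define $Q$ by
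\[
q_i=\tfrac13(\bar w_ix_ie+z_i)\ \ (i\in I),\qquad q_j=\tfrac13a'b_j'\ \ (j\in J),
\]
with all other rows zero. Since $\sum_i\bar w_i^2x_i^2\leq1$ and $z_i\perp e$, we have $\|Q\|_\op^2\leq(1+3+1)/9<1$.

Split $I$ according to whether $\ip{u_i}{q_i}\geq0$. Keep a part $I'$ with $r(I')\geq r(I)/2$, and set the other rows in $I$ to zero. Multiply the rows in $I'$ by a common sign so that $\ip{u_i}{q_i}\geq0$ there. These operations do not increase $\|Q\|_\op$, and now $|\ip{Qe}{x}|=r(I')/3$.

Fix a row $i_0\notin I\cup J$. If $|x_{i_0}|>r(I')/6$, which we call the exceptional case, set the rows in $I'$ to zero as well.

\emph{Step 4: completion.} Let $\Pi$ be the orthogonal projector onto the span of $e$ and the rows of $Q$. Its rank is $l\leq2k+1\leq m-2k$. The matrix $\Sigma=\Pi-Q^\top Q$ is positive semidefinite and has the same range as $\Pi$. Put $h_1=\Sigma e/\sqrt{e^\top\Sigma e}$. Then $\Sigma-h_1h_1^\top$ is positive semidefinite, has rank $l-1$ and annihilates $e$. Hence $\Sigma=\sum_{j=1}^lh_jh_j^\top$ with $h_j\perp e$ for $j\geq2$.

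Form $O$ from $Q$ by placing $\pm h_1$ in row $i_0$ and $\pm h_2,\ldots,\pm h_l$ in other rows outside $I\cup J$. Choose the signs so that $\ip{u_i}{o_i}\geq0$ in these rows. This inequality now holds in every row, and $O^\top O=\Pi$. For every $\zeta>0$, the matrix $G_\zeta=O(ee^\top+\zeta\Pi)$ therefore has polar factor $O$.

\emph{Step 5: estimates.} For $j\in J$ we have $\|o_j\|_2\vee a\leq a'$. All rows contribute nonnegatively, so $\ip U{D^\circ}\geq p(J)/3$. Only row $i_0$ and the rows in $I'$ can have a component along $e$. A nonzero row $i\in I'$ has $\|o_i\|_2\vee a\geq\bar w_i/3$. Thus
\[
\lim_{\zeta\to0}\ip{G_\zeta}{D^\circ}=\sum_i\frac{\ip{o_i}{e}^2}{\|o_i\|_2\vee a}\leq1+\frac{r(I')}{3}\leq\frac43.
\]
Also $\ip{G_\zeta}Y\to\ip{Oe}{x}=\ip{Qe}{x}+\ip{o_{i_0}}{e}x_{i_0}$. Outside the exceptional case, this has absolute value at least $r(I')/3-r(I')/6$. In the exceptional case, $Qe=0$ and $h_1=e$, so the absolute value is $|x_{i_0}|$. In both cases it is at least $r(I)/12$. Since $\frac{p(J)}3\cdot\frac{r(I)}{12}\cdot\frac34\geq\frac{2^{-9}}{48}>2^{-15}$, we can take $G=G_\zeta$ for a small $\zeta$.
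\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:lower}.} Choose $B\in\BCal_a$ and $U$ with $\|U\|_\star=1$ and $\ip UB=S_a$. Choose $Y$ with $\|Y\|=1$ and $|Y|_a=R_a$. Apply Lemma~\ref{lem:hard} to $U/S_a$ and $Y/R_a$. Since $|\ip GY|\leq\|G\|_\star$, we obtain
\[
\|G\|_\star\ip U{D^\circ}\geq2^{-15}\sqrt{\Gamma_a}\,\ip G{D^\circ}.
\]
If every gradient is the same positive multiple of $G$, then $O_t=O$ for all $t\geq1$, whatever $\beta_1$ is. The divisor of row $i$ is $(1-\beta_2^t)^{1/2}\|o_i\|_2+a$. It lies between $\sqrt{1-\beta_2}$ and $2$ times $\|o_i\|_2\vee a$. Both $\ip{u_i}{o_i}$ and $\ip{g_i}{o_i}$ are nonnegative, so
\[
\ip U{D_t}\geq\tfrac12\ip U{D^\circ},\qquad0\leq\ip G{D_t}\leq(1-\beta_2)^{-1/2}\ip G{D^\circ}.
\]
Lemma~\ref{lem:oracle} applies with $\rho=2^{-16}\sqrt{(1-\beta_2)\Gamma_a}$. For $a=0$, and for Muon with $a=1$, each $D_t$ is a positive multiple of $D^\circ$. In these cases we can take $\rho=2^{-15}\sqrt{\Gamma_a}$.\hfill$\square$

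\subsection{Proof of Theorem~\ref{thm:upper}}
Fix $t$, write $G=\nabla F(X_t)=OP$ with $P=(G^\top G)^{1/2}$, and let $D=D_{t+1}$ and $w=w_{t+1}\in\WCal$. The rows of $D$ are $o_i/c_i$, where $c_i=w_i+a$ satisfies
\[
\sqrt{1-\beta_2}\,(\|o_i\|_2\vee a)\leq c_i\leq2(w_i\vee a)\leq2.
\]
These inequalities also hold for Muon, where $c_i=a=1$. Rows with $c_i=0$ have $o_i=g_i=0$ and can be omitted. The first inequality gives $\sqrt{1-\beta_2}\,D\in\BCal_a$, so $\|D\|^2\leq S_a^2/(1-\beta_2)$.

Let $A=\ip GD=\sum_io_i^\top Po_i/c_i$. Since $\sum_io_i^\top Po_i=\tr P$, we have $\tr P\leq2A$. For every $Y$, Cauchy--Schwarz gives
\[
\ip GY^2=\Big(\sum_io_i^\top Py_i\Big)^2\leq A\sum_ic_i\,y_i^\top Py_i=A\tr\big(PY^\top\diag(c)Y\big)\leq2A\,|Y|_a^2\tr P\leq4A^2|Y|_a^2.
\]
Maximizing over $\|Y\|\leq1$ yields $A\geq\|G\|_\star/(2R_a)$. If $\|G\|_\star>\epsilon$, Eq.~\eqref{eq:descent} shows that the step decreases $F$ by at least
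\[
\tfrac{\eta_t\epsilon}{2R_a}-\tfrac{L\eta_t^2S_a^2}{2(1-\beta_2)}=\tfrac{(1-\beta_2)\epsilon^2}{8L\Gamma_a}.
\]
The total decrease is at most $\Delta$, which proves the theorem.\hfill$\square$

\subsection{Proof of Corollaries~\ref{cor:gain} and~\ref{cor:nogo}}
\emph{Proof of Corollary~\ref{cor:gain}.} We have $\max\{|Y|_0^2,a\|Y\|_\op^2\}\leq|Y|_a^2\leq|Y|_0^2+a\|Y\|_\op^2$. Maximizing over $\|Y\|\leq1$ gives Eq.~\eqref{eq:criterion}.

Indicator vectors of sets of size at most $d$ lie in $\WCal$, so $\omega\geq\delta$. Conversely, any $w\in\WCal$ is the integral over $\tau\in(0,1)$ of the indicator of $\{i:w_i>\tau\}$. This set has at most $d/\tau^2$ elements. Hence
\begin{equation}\label{eq:layers}
|Y|_0^2\leq\int_0^1\max_{|I|\leq d/\tau^2}\|Y_I\|_\op^2\,d\tau.
\end{equation}
Such a set $I$ splits into at most $2/\tau^2$ sets of size at most $d$. Therefore $\omega\leq\int_0^1\min\{1,2\delta/\tau^2\}\,d\tau\leq3\sqrt\delta$.

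Eq.~\eqref{eq:range} follows from Eq.~\eqref{eq:basic} and $\BCal_1\subseteq\BCal_a\subseteq\min\{\sqrt m,1/a\}\BCal_1$. For the operator norm, $R_a=1$, and a multiple of $\one e_1^\top$ gives $S_a=\min\{\sqrt m,1/a\}$. For the row norm, $S_a=1$ and $R_a^2=\max_{w\in\WCal}\sum_i(w_i\vee a)$, attained at $Y=\one e_1^\top$. This is at most $m(a_\star+a)$. It equals $m$ for $a=1$ and $\sqrt{md}$ for $a=0$.\hfill$\square$

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:nogo}.} The matrix $Y=\one e_1^\top$ lies in $\BCal_0$, so $(md)^{1/4}=|Y|_0\leq R_0\|Y\|\leq R_0S_0$.

RowGD with $\beta_1=\beta_2=a=0$ has $D\in\BCal_0$ and $\ip GD=\|G\|_{2,1}$. By Eq.~\eqref{eq:basic}, $\ip GY\leq\|G\|_{2,1}|Y|_0$, so $\ip GD\geq\|G\|_\star/R_0$. With $\eta=\epsilon/(LS_0^2R_0)$, each step with $\|G\|_\star>\epsilon$ decreases $F$ by at least $\epsilon^2/(2L\Gamma_0)$.

Finally, $S_{a_\star}\leq S_0$, and Eq.~\eqref{eq:basic} gives
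\begin{equation}\label{eq:free}
|Y|_{a_\star}^2\leq|Y|_0^2+a_\star\|Y\|_\op^2\leq2|Y|_0^2.
\end{equation}
Thus $\Gamma_{a_\star}\leq2\Gamma_0$. The last claim is contained in Eq.~\eqref{eq:range}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:river}}
A $k\times n$ standard Gaussian matrix has operator norm larger than $\sqrt k+\sqrt n+t$ with probability at most $e^{-t^2/2}$~\citep{DS}. Take $t^2=2k\log(em/k)+2k$, and apply a union bound over all row sets of each size $k\in[n,m]$. With probability at least $1-2e^{-n}$, we obtain $\|Z\|_\op\leq4\sqrt m$ and
\[
\max_{|I|\leq k}\|Z_I\|_\op^2\leq Ck^{3/4}m^{1/4}\quad\text{for all }k\in[n,m],
\]
where $C$ is universal. The function $\|Z\|_{2,1}$ is $\sqrt m$-Lipschitz in the Frobenius norm and has mean at least $m\sqrt{n-1}$. By Gaussian concentration, $\|Z\|_{2,1}\geq m\sqrt n/2$ with probability at least $1-e^{-n}$. This implies $\|Z\|_\op\geq\|Z\|_{2,1}/\sqrt{mn}\geq\sqrt m/2$. We work on these events.

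\emph{Stabilized NorMuon.} By Eq.~\eqref{eq:layers},
\[
|Z|_0^2\leq Cm^{1/4}\int_0^1\min\{m,n/\tau^2\}^{3/4}\,d\tau\leq3C\sqrt{mn}.
\]
Every $B\in\BCal_{a_\star}$ has $|B|_0^2\leq\max_{w\in\WCal}\sum_iw_i=\sqrt{mn}$. By convexity and Eq.~\eqref{eq:free}, $R_{a_\star}^2=O(\sqrt{mn})$. By construction, $S_{a_\star}\leq1$.

\emph{Muon.} The dual norm is $\|U\|_\star=\max\{\max_{B\in\BCal_{a_\star}}\ip UB,|\ip UZ|\}$. For a unit vector $v\perp z_1$, the matrix $e_1v^\top\in\BCal_1$ has dual norm at most $1$, and hence norm at least $1$. Thus $S_1\geq1$ and $R_1\geq\|Z\|_\op\geq\sqrt m/2$.

\emph{Unstabilized NorMuon.} Now take a unit vector $v\perp Z^\top\one$ and put $U=a_\star m^{-1/2}\one v^\top$. Then $\ip UZ=0$ and $\|U\|_\nuc=a_\star$, so $\|U\|_\star\leq1$. Hence $S_0\geq\ip U{\one v^\top}=\sqrt n$. By Eq.~\eqref{eq:basic}, $R_0^2\geq a_\star\|Z\|_\op^2\geq\sqrt{mn}/4$.

\emph{RowGD.} Keep the last $v$ and $U$. Let $\hat z_i$ be a unit vector in $v^\perp$ that maximizes $\ip{\hat z_i}{z_i}$, and let $G$ have rows $(v+\hat z_i)/\sqrt2$. All rows have length $1$, so every direction of RowGD on this gradient is a positive multiple of $G$. We have $\ip GG=m$, $\ip UG=\sqrt{n/2}$ and
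\[
\|G\|_\star\geq\ip GZ=\tfrac1{\sqrt2}\sum_i\|(I-vv^\top)z_i\|_2\geq\tfrac1{\sqrt2}\big(\|Z\|_{2,1}-\sqrt m\|Z\|_\op\big)\geq\tfrac{m\sqrt n}{4\sqrt2},
\]
where we used $n\geq256$. Lemma~\ref{lem:oracle} applies with $\rho=n/8$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:approx}}
\paragraph{Upper bounds.} The directions are invariant under scaling of $G$, so we prove the alignment bounds for $\|G\|_F=1$. Let $s_j$ be the nonzero singular values of $G$, and let $O$ be the approximate polar factor. Then $G=OP$, where $P\succeq0$ has eigenvalues $s_j/\varphi(s_j)\in[\frac1{2K},2]$ on the row space of $G$. Moreover, $\|O\|_\op\leq2$ and $\ip GO=\sum_js_j\varphi(s_j)\geq\frac12$.

For Muon, this gives $\ip GO\geq\|G\|_{2,1}/(2\sqrt m)$ and $\|O\|_{2,\infty}\leq2$. With $\eta=\epsilon/(8L\sqrt m)$, each step at a point with $\|\nabla F\|_{2,1}>\epsilon$ decreases $F$ by at least $\epsilon^2/(32Lm)$.

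For NorMuon, let $A_i=o_i^\top Po_i/\|o_i\|_2$ and $A=\ip GD=\sum_iA_i\geq\frac14$. The eigenvalue bounds give
\[
\|g_i\|_2^2\leq2o_i^\top Po_i=2A_i\|o_i\|_2,\qquad\|o_i\|_2\leq2KA_i.
\]
Together they yield $\|G\|_{2,1}\leq2\sqrt K\,A$. The first inequality and Cauchy--Schwarz also yield
\[
\|G\|_{2,1}^2\leq2A\sum_i\|o_i\|_2\leq4A\sqrt{md}\leq16A^2\sqrt{md}.
\]
Hence $A\geq\|G\|_{2,1}/(4\sqrt\Lambda)$, while $\|D\|_{2,\infty}\leq1$. With $\eta=\epsilon/(4L\sqrt\Lambda)$, the decrease per step is at least $\epsilon^2/(32L\Lambda)$.

\paragraph{Lower bounds.} We apply Lemma~\ref{lem:oracle} with $U=e_1e_1^\top$. For Muon, take $G=(\sqrt m,1,\ldots,1)^\top e_1^\top$. It has rank one, so every direction is a positive multiple of $G$. We can take $\rho=\sqrt m(\sqrt m+m-1)/(2m-1)\geq\sqrt m/2$.

For NorMuon, let
\[
r=\min\{n-1,\lfloor\tfrac{m-1}2\rfloor\},\quad k=2r\lfloor\tfrac{m-1}{2r}\rfloor,\quad s=\tfrac1{\sqrt{kr}},\quad\gamma=\tfrac12\varphi(s)\sqrt{r/k}.
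\]
Then $r\geq d/4$, $k\geq m/4$, $2r\leq k\leq m-1$ and $0<\gamma<1$. Let rows $2,\ldots,k+1$ of $H$ run through the $2r$ vectors $\pm\sqrt{r/k}\,e_j$ with $2\leq j\leq r+1$, each taken $k/(2r)$ times. Let its other rows be zero. Let $y\in\br^m$ have first entry $\sqrt{1-\gamma}$, the next $k$ entries $\sqrt{\gamma/k}$, and the rest zero. The vector $y$ and the $r$ nonzero columns of $H$ are orthonormal. Hence
\[
G=\sqrt{1-1/k}\;ye_1^\top+sH
\]
has $\|G\|_F=1$ and approximate polar factor $O=\varphi_1ye_1^\top+\varphi(s)H$, where $0<\varphi_1\leq2$.

For all $\beta_1,\beta_2$, every direction is a positive multiple of the matrix $D$ with rows $o_i/\|o_i\|_2$. Its first row is $e_1$, so $\ip UD=1$. Each of the next $k$ rows has $\|o_i\|_2\geq\varphi(s)\sqrt{r/k}$. Therefore
\[
\ip GD\leq1+\frac{2\gamma+s\varphi(s)r}{\varphi(s)\sqrt{r/k}}=3,\qquad
\|G\|_{2,1}^2\geq\frac{k\gamma}2=\frac{\varphi(s)}{4s}\geq\frac{\min\{K,\sqrt{kr}\}}8\geq\frac\Lambda{32}.
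\]
We can take $\rho^2=\Lambda/288$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:noise}}
Fix a query point. Let $G$ be the true gradient, and let $M$ be the stochastic gradient, with rows $x_i$. Put $P=(M^\top M)^{1/2}$ and $C_i=M^\top M-x_ix_i^\top$. The matrix $C_i$ is independent of $x_i$, and is almost surely positive definite because $m>n$. Operator monotonicity of the square root gives $C_i^{1/2}\preceq P$. The polar factor has rows $o_i=P^{-1}x_i$, whose lengths $w_i=\|o_i\|_2$ form a vector in $\WCal$. The direction $D$ has rows $o_i/w_i$.

\begin{lemma}\label{lem:align}
We have $\EE\ip GD\geq0$, and every fixed $Y$ satisfies $\ip GY^2\leq840\,|Y|_0^2\;\EE\|M\|_\nuc\;\EE\ip GD$.
\end{lemma}
\begin{proof}
Fix $i$ and let $\psi(\tau)=x_i^\top(C_i+\tau^2I)^{-1}x_i$. The identity $P^{-1}=\frac2\pi\int_0^\infty(P^2+\tau^2I)^{-1}d\tau$ and the Sherman--Morrison formula give
\[
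o_i=\Phi_ix_i,\qquad\Phi_i=\frac2\pi\int_0^\infty\frac{(C_i+\tau^2I)^{-1}}{1+\psi(\tau)}\,d\tau.
\]
Let $\kappa_i=\ip{x_i}{o_i}=\frac2\pi\int_0^\infty\frac{\psi}{1+\psi}\,d\tau$. The function $\psi$ is decreasing. If $\psi(\pi\kappa_i)>1$, the part of this integral over $[0,\pi\kappa_i]$ would already exceed $\kappa_i$. Hence $\psi\leq1$ on $[\pi\kappa_i,\infty)$.

Work in an eigenbasis of $C_i$, chosen as a function of $C_i$ alone, with eigenvalues $c_{ij}$. Then $\Phi_i$ is diagonal, with entries
\[
\phi_{ij}\geq\frac1\pi\int_{\pi\kappa_i}^\infty\frac{d\tau}{(\sqrt{c_{ij}}+\tau)^2}=\frac1{\pi(\sqrt{c_{ij}}+\pi\kappa_i)}.
\]
Thus $\Phi_i^{-1}\preceq\pi P+\pi^2\kappa_iI$. Since $\sum_i\kappa_i=\tr P=\|M\|_\nuc$ and $\|y_i\|_2\leq|Y|_0$, we obtain
\begin{equation}\label{eq:phi}
\sum_iw_i\,y_i^\top\Phi_i^{-1}y_i\leq(\pi+\pi^2)\,|Y|_0^2\,\|M\|_\nuc.
\end{equation}

Let $x_{ij},g_{ij},y_{ij}$ be the coordinates of $x_i,g_i,y_i$ in this basis. Given $C_i$, the $x_{ij}$ are independent with laws $\mathcal N(g_{ij},s_i^2)$. The numbers $\phi_{ij}$ and $w_i$ depend only on $C_i$ and $|x_{i1}|,\ldots,|x_{in}|$. Given these variables, the conditional mean of $g_{ij}x_{ij}$ is
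\[
t_{ij}=|g_{ij}x_{ij}|\tanh\big(|g_{ij}x_{ij}|/s_i^2\big)\geq0.
\]
Therefore
\begin{equation}\label{eq:mean}
\EE\ip GD=\EE\sum_{i,j}\frac{\phi_{ij}t_{ij}}{w_i}\geq0.
\end{equation}
Given $C_i$, we have $|x_{ij}|\geq|g_{ij}|+s_i$ with probability at least $0.158$. On this event $t_{ij}\geq\tanh(1)g_{ij}^2$, because $\tanh z\geq\tanh(1)\min\{1,z\}$ for $z\geq0$. Hence $\EE[\sqrt{t_{ij}}\mid C_i]\geq|g_{ij}|/8$. By Cauchy--Schwarz,
\[
|\ip GY|\leq8\,\EE\sum_{i,j}\sqrt{t_{ij}}\,|y_{ij}|\leq8\Big(\EE\sum_{i,j}\frac{\phi_{ij}t_{ij}}{w_i}\Big)^{1/2}\Big(\EE\sum_{i,j}\frac{w_iy_{ij}^2}{\phi_{ij}}\Big)^{1/2}.
\]
The claim follows from Eqs.~\eqref{eq:phi} and~\eqref{eq:mean}, since $64(\pi+\pi^2)<840$.
\end{proof}

\begin{lemma}\label{lem:cost}
With $b=\theta a_\star$, we have $\EE\|D\|^2\leq37S_b^2$.
\end{lemma}
\begin{proof}
The rows of $D$ have length $1$, so $\|D\|\leq S_b\max\{1,b\|D\|_\op\}$. It suffices to prove $b^2\EE\|D\|_\op^2\leq36$ for $b>0$.

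Sherman--Morrison gives $w_i^{-2}=1+1/(x_i^\top C_i^{-1}x_i)$. Let $\Pi_i$ project onto eigenvectors for the $k=\lceil n/2\rceil$ smallest eigenvalues of $C_i$. Since $\tr C_i^{1/2}\leq\|M\|_\nuc$, these eigenvalues are at most $4\|M\|_\nuc^2/n^2$. Call row $i$ \emph{good} if $\|\Pi_ix_i\|_2^2\geq ns_i^2/8$. By Assumption~\ref{as:noise}, a good row satisfies
\[
x_i^\top C_i^{-1}x_i\geq\frac{n^3s_i^2}{32\|M\|_\nuc^2}\geq\frac{b^2\mu^2}{32\|M\|_\nuc^2}.
\]
Given $C_i$, the variable $\|\Pi_ix_i\|_2^2/s_i^2$ is noncentral chi-squared and stochastically dominates $\chi^2_k$. By the Chernoff bound, row $i$ fails to be good with probability at most
\[
\Pr(\chi_k^2\leq k/4)\leq(e^{3/4}/4)^{k/2}\leq e^{-n/7}.
\]
The good rows contribute at most their largest $w_i^{-2}$ to $\|D\|_\op^2$, and every other row contributes at most $1$. Since $b^2m\leq n$,
\[
b^2\EE\|D\|_\op^2\leq b^2+32+b^2me^{-n/7}\leq33+ne^{-n/7}\leq36.\qedhere
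\]
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:noise}.} Let $\gamma_t=\max\{\ip{\nabla F(X_t)}{Y}:|Y|_0\leq1\}$. By Eqs.~\eqref{eq:gamma} and~\eqref{eq:basic},
\[
\|\nabla F(X_t)\|_\star\leq R_0\gamma_t,\qquad\|\nabla F(X_t)\|_\nuc\leq\gamma_t.
\]
In particular, $\mu(X_t)\leq\sigma+2\gamma_t$. The function $\Psi(\gamma)=\gamma^2/(\sigma+2\gamma)$ is convex and strictly increasing on $[0,\infty)$. Eq.~\eqref{eq:descent} and Lemmas~\ref{lem:align} and~\ref{lem:cost} give
\[
\EE F(X_{t+1})\leq\EE F(X_t)-\tfrac\eta{840}\EE\Psi(\gamma_t)+19L\eta^2S_b^2.
\]
Put $\Psi_0=\Psi(\epsilon/R_0)$, $\eta=\Psi_0/(32000LS_b^2)$ and $T=\lceil1680\Delta/(\eta\Psi_0)\rceil$. Summing over $t<T$ and applying Jensen's inequality yields
\[
\Psi\Big(\tfrac1T\sum_{t<T}\EE\gamma_t\Big)\leq\tfrac{840\Delta}{\eta T}+15960L\eta S_b^2\leq\Psi_0.
\]
Hence $\EE\|\nabla F(\widetilde X)\|_\star\leq\epsilon$. Finally, $\Psi_0^{-2}\leq8R_0^2\epsilon^{-2}(1+R_0^2\sigma^2\epsilon^{-2})$ and $S_b^2R_0^2\leq\Gamma_b$, which gives the stated bound on $T$.\hfill$\square$

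\end{document}
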